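\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dmin}{d^2_{\min,q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Eigenvalue Bounds on the Minimum Pseudodistance of Regular Codes with $q$-ary PSK Modulation:\\ Smaller Exponents and the Exact Spectral Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a $(c,d)$-regular parity-check matrix over $\zz_q$ whose nonzero entries are units and whose Tanner graph is connected. Skachek and Flanagan showed that its squared minimum pseudodistance for $q$-ary phase-shift keying (PSK) over the additive white Gaussian noise (AWGN) channel is at least $4\sin^4(\pi/q)\cdot n(2c-\lambda_2)/(\lambda_1-\lambda_2)$. For $c\ge2$ and $d\ge3$ we improve both factors. The exponent $4$ is replaced by a smaller number depending only on $d$, equal to $8/3$ for $d=3$. We also find the best possible exponent for the class of matrices with row weight $d$ and $\lambda_2/c\le\theta$, for each $1<\theta<2$. For matrices with entries $0,\pm1$ the bound holds with exponent $2$. The spectral factor is extended to a sequence of bounds, one of which is positive whenever $\lambda_2$ is below $2(c+d-2)$ if $c>d$, or below $(\sqrt{c-1}+\sqrt{d-1})^2$ if $c\le d$. This is the exact threshold for a bound proportional to $n$, also in the binary case. For $c>d$ and entries $0,\pm1$, the new bounds are attained for infinitely many values of $\lambda_2$.
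\end{abstract}

\section{Introduction}
\subsection{Background}

A linear-programming (LP) decoder fails when the noise carries the received signal towards a pseudocodeword. The \emph{pseudodistance} of Forney, Koetter, Kschischang and Reznik~\cite{FKKR} measures how much noise this takes. Its form for $q$-ary PSK is due to Kelley, Sridhara and Rosenthal~\cite{KSR}, and nonbinary LP decoding was related to graph covers in~\cite{FSBG}.

Tanner~\cite{Tanner} proved two eigenvalue bounds on the minimum Hamming distance of a $(c,d)$-regular code. They are known as the bit-oriented and the parity-oriented bound, and they are positive for $\lambda_2<2c$ and for $\lambda_2<2c+d-2$, respectively. Vontobel and Koetter~\cite{VK} extended the first to the binary AWGN pseudoweight; cyclic codes meeting it are listed in~\cite{ZSF}. Kelley and Sridhara~\cite{KS} gave a parity-oriented bound on the pseudoweight. For $q$-ary PSK, the main theorem of Skachek and Flanagan~\cite{SF} states that
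\begin{equation}
\dmin\;\ge\;\bigl(1-\cos(2\pi/q)\bigr)^2\, n\,\frac{2c-\lambda_2}{\lambda_1-\lambda_2}
\;=\;4\sin^4(\pi/q)\; n\,\frac{2c-\lambda_2}{\lambda_1-\lambda_2}\;.
\label{eq:SF}
\end{equation}
This bound decays like $q^{-4}$, although the squared distance between neighbouring PSK points decays only like $q^{-2}$. It also gives nothing once $\lambda_2\ge2c$.

We address both points, under the hypotheses of~\cite{SF} and for $c\ge2$, $d\ge3$. Theorem~\ref{thm:A} lowers the exponent in~(\ref{eq:SF}) at no cost in the spectral factor, and lowers it further in exchange for part of that factor. Theorem~\ref{thm:Asharp} shows that the resulting exponent is optimal as a function of $d$ and of a bound $\theta\in(1,2)$ on $\lambda_2/c$. Theorem~\ref{thm:B} gives a sequence of spectral factors whose first two members are Tanner's expressions, and which covers all $\lambda_2$ below a threshold $\lambda^*>2c+d-2$. Theorem~\ref{thm:Bsharp} shows that $\lambda^*$ cannot be raised, and gives cases of equality for $c>d$.

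The basic spectral argument is that of~\cite{Tanner,VK,SF}. Test vectors that vary with the distance from a set go back to Kahale~\cite{Kahale}. Related methods give the spectral Moore bounds of~\cite{CKNV,CKMNO} and the bounds of~\cite{HMMP} on the density of small subgraphs of biregular expanders. Those results concern vertices and vertex sets. The main new ingredients here are two inequalities for arbitrary real vectors in the fundamental cone (Section~\ref{sec:ineq}) and two extremal constructions (Section~\ref{sec:tight}). The constructions use existence theorems from~\cite{MSS,HPS}.

\subsection{Basic Definitions}

Let $\cH$ be an $m\times n$ parity-check matrix over $\zz_q$, $q\ge2$, all of whose nonzero entries are units. The symbol $k$ is transmitted as $\omega^k$, where $\omega=\exp(2\pi\sqrt{-1}/q)$. This is the setting of~\cite{SF}: a ring with identity and cyclic additive group of order $q$ is $\zz_q$, and a change of additive generator only multiplies all words by a unit. Let $\cH_s$ be the real $0/1$ matrix with the same support as $\cH$, and let $\cI_j$ be the support of row $j$. The Tanner graph joins variable $i$ to check $j$, by an edge labelled $\cH_{j,i}$, when $i\in\cI_j$. We write $A$ for its $0/1$ adjacency matrix, and we put
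\[
\eps=\sin(\pi/q),\qquad\text{so that}\qquad 2\eps\le|1-\omega^k|\le2\quad\text{for }k\in\zz_q\setminus\{0\} .
\]

\begin{definition}[\cite{KSR,SF}]
A \emph{pseudocodeword} $\bp$ is a codeword of the code defined by an $M$-fold cover of the labelled Tanner graph, for some $M\ge1$. Let $f_i(k)$ be the fraction of the copies of variable $i$ that carry the symbol $k$, and put
\[
x_i=\sum_{k\ne0}f_i(k),\qquad z_i=\sum_k f_i(k)(1-\omega^k),\qquad
e_i=2\operatorname{Re}z_i=\sum_k f_i(k)|1-\omega^k|^2 .
\]
The \emph{squared pseudodistance} of $\bp\ne0$ is $d_q^2(\bp)=S^2/V$, where $S=\sum_ie_i$ and $V=\sum_i|z_i|^2$. Its infimum over all $\bp\neq0$ is $\dmin$.
\end{definition}

\begin{definition}
The \emph{fundamental cone} $\cK$ of $\cH_s$ consists of the real vectors $x\ge0$ with $2x_\ell\le\sum_{i\in\cI_j}x_i$ for all $j$ and all $\ell\in\cI_j$. For a nonzero $x\ge0$ and a real $r\ge2$, let
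\[
w_r(x)=\bigl(\|x\|_1/\|x\|_r\bigr)^{r/(r-1)} .
\]
In particular, $w_2$ is the binary AWGN pseudoweight.
\end{definition}

From Section~\ref{sec:ineq} on, every column of $\cH$ has weight $c\ge2$, every row has weight $d\ge3$, and the Tanner graph is connected. The eigenvalues of $\cH_s^T\cH_s$ are $cd=\lambda_1>\lambda_2\ge\dots\ge\lambda_n$. We abbreviate
\[
D=d-1,\qquad K=(c-1)(d-1),\qquad \rho=\sqrt{c-1}+\sqrt{d-1},\qquad
\lambda^*=\begin{cases}2(c+d-2)&\text{if }c>d,\\ \rho^2&\text{if }c\le d.\end{cases}
\]
Then $2c+d-2<\lambda^*<cd$, and $\lambda^*>\rho^2$ when $c>d$. The number $\rho$ is the spectral radius of the infinite $(c,d)$-regular tree.

\begin{lemma}[Hall, Puder and Sawin {\cite[Corollary 1.3]{HPS}}]\label{lem:HPS}
For every $M\ge1$, a connected $(c,d)$-regular Tanner graph has an $M$-fold cover all of whose new adjacency eigenvalues lie in $[-\rho,\rho]$.
\end{lemma}

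By covering a complete bipartite graph, we obtain $(c,d)$-regular matrices with $\lambda_2\le\rho^2$ for every $n$ divisible by $d$.

\section{Estimates for the Pseudodistance of a Single Pseudocodeword}

The case $r=2$ of the first lemma is the estimate used in~\cite{SF}. The Cauchy--Schwarz step in its proof is used in~\cite{KSR} for pulse amplitude modulation.

\begin{lemma}\label{lem:single}
Let $\bp$ be a nonzero pseudocodeword.
\begin{enumerate}
\item[(a)] The vector $x=(x_i)$ lies in $\cK$, and $d_q^2(\bp)\ge4\eps^{2r/(r-1)}\,w_r(x)$ for every $r\ge2$.
\item[(b)] If all entries of $\cH$ are $0$ or $\pm1$, then $d_q^2(\bp)\ge4\eps^2\,w_2(x')$ for some nonzero $x'\in\cK$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The labels are units, so no check of the cover sees exactly one nonzero symbol. Averaging over the copies of a check gives $x\in\cK$, as in~\cite{SF}. We have $4\eps^2x_i\le e_i\le4x_i$, and $|z_i|^2\le x_ie_i$ by the Cauchy--Schwarz inequality. By H\"older's inequality,
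\[
V\le\sum_ie_ix_i\le S^{\frac{r-2}{r-1}}\Bigl(\sum_ie_ix_i^{r-1}\Bigr)^{\frac1{r-1}}
\le S^{\frac{r-2}{r-1}}\bigl(4\|x\|_r^r\bigr)^{\frac1{r-1}} .
\]
Hence $S^2/V\ge\bigl(S^r/(4\|x\|_r^r)\bigr)^{1/(r-1)}$. Now use $S\ge4\eps^2\|x\|_1$.

(b) Put $x_i'=\sum_kf_i(k)|1-\omega^k|$. The function $k\mapsto|1-\omega^k|$ is even and subadditive. At a check of the cover, each symbol is a signed sum of the others. Averaging over the copies of the check therefore gives $x'\in\cK$. The claim follows from $|z_i|\le x_i'$ and $e_i\ge2\eps x_i'$.
\end{proof}

\begin{example}
For $q\in\{2,3,4,6\}$ the only units are $\pm1$, so part (b) always applies. The constants $4\eps^2$ are $4,3,2,1$. The corresponding constants in~\cite{SF}, including the ternary refinement given there, are $4,3,1,1/4$.
\end{example}

For upper bounds we need to turn vectors of $\cK$ into pseudocodewords.

\begin{lemma}\label{lem:realize}
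Let $x\in\cK$ be nonzero and rational, and let $k_1,\dots,k_n$ be units. Suppose that the nonzero entries in column $i$ of $\cH$ all equal $k_i^{-1}$. Then there are $h>0$ and a pseudocodeword with $z_i=h\,x_i\bigl(1-\cos(2\pi k_i/q)\bigr)$ for all $i$.
\end{lemma}

\begin{proof}
Scale $x$ to have even integer entries, and let $M=\|x\|_1$. For a check $j$, list each $i\in\cI_j$ exactly $x_i$ times, in increasing order. Let the list have length $2L$, and pair the terms that are $L$ places apart. Since each $x_i\le L$, every pair consists of distinct indices $i,i'$. For each pair take the two local words that have values $\pm(k_i,-k_{i'})$ at $(i,i')$ and vanish elsewhere. Add zero words to reach $M$ words in all.

These words satisfy check $j$. Whatever $j$ is, their values at position $i$ consist of $x_i$ copies of $k_i$, $x_i$ copies of $-k_i$, and zeros. Give these values to the $M$ copies of variable $i$, and match those copies with the copies of each neighbouring check so that the values agree. This gives the required pseudocodeword, with $h=2/M$ for the scaled $x$.
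\end{proof}

\section{Inequalities for the Fundamental Cone}\label{sec:ineq}

The proof of~(\ref{eq:SF}) uses the inequality $(\sum_{i\in\cI_j}x_i)^2\ge2\sum_{i\in\cI_j}x_i^2$. We first find its sharp form for higher powers. For $r\ge2$ put
\[
\phi(r)=\frac{(1+D^{1-r/2})^2}{1+D^{1-r}},\qquad \kappa(r)=\min\{2,\phi(r)\} .
\]
In terms of $u=D^{r/2}$ we have $\phi=(u+D)^2/(u^2+D)$. So $\phi$ decreases strictly, from $\phi(2)=4D/d>2$ to the limit $1$. For $1<\theta\le2$, the solution of $\phi(r)=\theta$ is
\begin{equation}
r(\theta)=2\log_D\frac{D+\sqrt{D\theta(d-\theta)}}{\theta-1}\;>\;2 .
\label{eq:rtheta}
\end{equation}

\begin{lemma}\label{lem:power}
For every $x\in\cK$, every check $j$ and every $r\ge2$,
\[
\Bigl(\sum_{i\in\cI_j}x_i^{r/2}\Bigr)^2\ge\kappa(r)\sum_{i\in\cI_j}x_i^r .
\]
\end{lemma}

\begin{proof}
By continuity we may assume that $r/2=1+\alpha$ with $\alpha>0$. We may also assume that the largest $x_i$, $i\in\cI_j$, is $1$. The other entries $y_1,\dots,y_D\in[0,1]$ then have sum at least $1$. Put
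\[
P=\sum_iy_i^{1+\alpha},\qquad Q=\sum_iy_i^{2+2\alpha}\le P,\qquad R=\frac{(1+P)^2}{1+Q}.
\]
We must show that $R\ge\kappa(r)$. The derivative of $(1+uP)^2/(1+u^2Q)$ in $u$ has the sign of $P-uQ$, which is nonnegative for $0\le u\le1$. So scaling $y$ down does not increase $R$, and it suffices to minimize $R$ on the simplex $y\ge0$, $\sum_iy_i=1$. At its vertices $R=2$, and at its centre $R=\phi(r)$. Suppose that a minimizer $y$ is neither a vertex nor the centre. We show that then $R\ge2$.

As $y$ is not a vertex, $\mu=(1+Q)/(1+P)<1$. We have
\[
\frac{\partial\log R}{\partial y_i}=\frac{2(1+\alpha)}{1+Q}\bigl(\mu y_i^\alpha-y_i^{1+2\alpha}\bigr).
\]
By minimality there is a number $\nu$ such that $\mu y_i^\alpha-y_i^{1+2\alpha}\ge\nu$ for all $i$, with equality when $y_i>0$. Multiplying by $y_i$ and summing gives $\nu=\mu P-Q=1-\mu>0$. Thus every $y_i$ is positive.

Let $t>t'$ be the largest and smallest coordinates of $y$, so that $t+t'\le1$. Put
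\[
\tau=t^\alpha,\qquad \sigma=(t')^\alpha,\qquad \zeta=\frac{t\tau-t'\sigma}{\tau-\sigma}.
\]
Solving $\mu\tau-t\tau^2=\nu=\mu\sigma-t'\sigma^2$ gives
\begin{equation}
\nu=\zeta\sigma\tau,\qquad \mu=t\tau+\zeta\sigma,\qquad 1=\mu+\nu=t\tau+\zeta\sigma(1+\tau).
\label{eq:crit}
\end{equation}
With $\beta=1/\alpha-1$ we also have
\[
\zeta=t+t'+\tau\,h(\sigma),\qquad\text{where}\quad
h(u)=u\,\frac{\tau^\beta-u^\beta}{\tau-u}
=\beta\int_0^1\frac{u}{vu+(1-v)\tau}\,\bigl(vu+(1-v)\tau\bigr)^{\beta}\,dv .
\]
If $\alpha>1$, then $\beta<0$ and so $\zeta<1$. Also $\tau<t$ and $\sigma<1-t$. Then~(\ref{eq:crit}) gives $1<t^2+(1-t)(1+t)=1$, which is impossible.

Hence $\beta\ge0$, and the integral shows that $h$ is nondecreasing. Therefore
\[
\zeta\le1+\tau h(1)=\frac{1-t}{1-\tau}.
\]
Finally, $P\ge t\tau+(1-t)\sigma$, so~(\ref{eq:crit}) yields
\[
1+P-2\mu=\nu+P-\mu\ge\sigma\bigl((1-t)-\zeta(1-\tau)\bigr)\ge0 .
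\]
This says that $R=(1+P)/\mu\ge2$.
\end{proof}

The second inequality follows a vector of $\cK$ outwards through the Tanner graph. It is in the spirit of the tree bounds of~\cite{KS2}, but needs no girth assumption. Define
\[
(a_k,b_k)=\begin{cases}(0,\,c)&k=0,\\(2,\,d-2)&k=1,\\(1,\,c-1)&k\ge2\text{ even},\\(1,\,d-1)&k\ge3\text{ odd},\end{cases}
\qquad n_0=1,\qquad n_{k+1}=\frac{b_k}{a_{k+1}}\,n_k .
\]
To interpret these numbers, take a set of variables that meets every check in $0$ or $2$ positions and has otherwise tree-like surroundings. A vertex at distance $k$ from the set has $a_k$ neighbours closer to it and $b_k$ neighbours farther away.

For $x\in\cK$, define vectors $\xi_k$ on the vertices of the Tanner graph as follows. Put $\xi_{-2}=\xi_{-1}=0$, let $\xi_0$ be $x$ extended by zero to the checks, and let
\begin{equation}
A\xi_k=b_{k-1}\xi_{k-1}+a_{k+1}\xi_{k+1}\qquad(k\ge0),
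\label{eq:xi}
\end{equation}
where the first term is absent for $k=0$. Then $\xi_k$ is supported on the variables for even $k$ and on the checks for odd $k$.

\begin{lemma}\label{lem:xi}
For every $x\in\cK$ and $k\ge0$,
\[
\xi_k\ge0,\qquad\|\xi_k\|_1=n_k\|x\|_1,\qquad\ip{\xi_k}{\xi_k+\xi_{k-2}}\ge n_k\|x\|_2^2 .
\]
\end{lemma}

\begin{proof}
Write $y=\xi_1$, so that $y_j=\frac12\sum_{i\in\cI_j}x_i$ and $\|y\|_1=n_1\|x\|_1$. Define functions on directed edges by
\[
\mu_2(j\to i)=y_j-x_i,\qquad \mu_{k+1}(v\to v')=\sum_{u\sim v,\ u\ne v'}\mu_k(u\to v),
\]
with $\mu_2=0$ on edges directed from a variable to a check. They are nonnegative because $x\in\cK$. For $k\ge2$,
\[
\sum_{u\sim v}\mu_k(u\to v)=\xi_k(v),\qquad\sum_{u\sim v}\mu_k(v\to u)=b_{k-1}\xi_{k-1}(v).
\]
For $k=2$ this is immediate. The induction step follows from~(\ref{eq:xi}) and $\mu_{k+1}(v\to v')=\xi_k(v)-\mu_k(v'\to v)$. The first two claims follow.

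The third claim is trivial for $k=0$. For $k=1$ it is the statement that
\[
\Gamma:=\ip{\xi_0}{\xi_2}=2\|y\|_2^2-c\|x\|_2^2\ge0 .
\]
Next, a direct expansion gives
\begin{equation}
\|\mu_2\|_2^2=(d-4)\|y\|_2^2+c\|x\|_2^2=n_2\|x\|_2^2+\frac{d-4}2\,\Gamma\ge n_2\|x\|_2^2-\frac{\Gamma}{D}.
\label{eq:mu2}
\end{equation}
If $k,l\ge2$ have the same parity, then expanding the products and dropping the cross terms gives
\begin{equation}
\ip{\xi_k}{\xi_l}\ge\ip{\mu_k}{\mu_l},\qquad\ip{\mu_{k+1}}{\mu_{l+1}}\ge b_k\ip{\mu_k}{\mu_l}.
\label{eq:drop}
\end{equation}
Moreover $\sum_{i\to j}\mu_3(i\to j)\,x_i=(c-1)\Gamma$, where the sum is over edges from a variable to a check. Hence
\begin{align*}
\ip{\xi_3}{\xi_1}&=\sum_{i\to j}\mu_3(i\to j)\,y_j\ge(c-1)\Gamma,\\
\ip{\mu_4}{\mu_2}&=\sum_{i\to j}\mu_3(i\to j)\bigl((d-3)y_j+x_i\bigr)\ge(c-1)\Gamma .
\end{align*}
Together with~(\ref{eq:mu2}) and~(\ref{eq:drop}), these prove the claim for $k=2,3$ and give $\ip{\mu_4}{\mu_4+\mu_2}\ge n_4\|x\|_2^2$. By~(\ref{eq:drop}) and induction, $\ip{\mu_k}{\mu_k+\mu_{k-2}}\ge n_k\|x\|_2^2$ for all $k\ge4$. One more use of~(\ref{eq:drop}) completes the proof.
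\end{proof}

\section{Eigenvalue Bounds}

We use the following standard estimate~\cite{Tanner,VK}. Let $\lambda\ge\lambda_2$, and let $F\ge0$ be supported on one side of the Tanner graph, that side having $N$ vertices. On this side $A^2$ has eigenvalue $cd$ on the constant vectors, and its other eigenvalues are at most $\lambda$. Hence
\begin{equation}
\ip F{(A^2-\lambda I)F}\le\frac{cd-\lambda}N\,\|F\|_1^2 .
\label{eq:spec}
\end{equation}

The first main result improves the dependence on $q$.

\begin{theorem}\label{thm:A}
Let $\cH$ be $(c,d)$-regular with $c\ge2$ and $d\ge3$, with units as its nonzero entries and with a connected Tanner graph. Then, for every $r\ge2$,
\[
\dmin\ \ge\ 4\bigl(\sin(\pi/q)\bigr)^{2r/(r-1)}\; n\;\frac{c\,\kappa(r)-\lambda_2}{\lambda_1-\lambda_2}\;.
\]
In particular,
\begin{equation}
\dmin\ \ge\ 4\bigl(\sin(\pi/q)\bigr)^{\gamma_d}\; n\;\frac{2c-\lambda_2}{\lambda_1-\lambda_2}\;,
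\label{eq:A}
\end{equation}
where $\gamma_d=2r_d/(r_d-1)<4$ and $r_d=2\log_D\bigl(D+\sqrt{2D(D-1)}\bigr)$.
\end{theorem}

\begin{proof}
Take a nonzero $x\in\cK$ and put $F_i=x_i^{r/2}$. Summing Lemma~\ref{lem:power} over the checks gives $\|\cH_sF\|_2^2\ge c\,\kappa(r)\|F\|_2^2$. By~(\ref{eq:spec}),
\[
w_2(F)\ge n\,\frac{c\,\kappa(r)-\lambda_2}{\lambda_1-\lambda_2}.
\]
H\"older's inequality gives
\[
\Bigl(\sum_ix_i^{r/2}\Bigr)^2\le\Bigl(\sum_ix_i\Bigr)^{\frac r{r-1}}\Bigl(\sum_ix_i^r\Bigr)^{\frac{r-2}{r-1}},
\]
that is, $w_2(F)\le w_r(x)$. The first bound now follows from Lemma~\ref{lem:single}(a). For~(\ref{eq:A}) take $r=r(2)=r_d$.
\end{proof}

The choice $r=2$ recovers~(\ref{eq:SF}). For $q\ge3$, the bound~(\ref{eq:A}) is strictly larger than~(\ref{eq:SF}) whenever the latter is positive.

\begin{example}
We have $\gamma_3=8/3$, $\gamma_4\approx2.83$ and $\gamma_6\approx2.99$. For $d=3$, the ratio of~(\ref{eq:A}) to~(\ref{eq:SF}) is about $3.6$ for $8$-PSK and about $8.8$ for $16$-PSK.
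\end{example}

We turn to the spectral factor. Let $T$ act on sequences $(g_k)_{k\ge0}$ by $(Tg)_k=a_kg_{k-1}+b_kg_{k+1}$. Then $T^2$ multiplies constant sequences by $cd$. For a real number $\lambda$, define $\psi_k=\psi_k(\lambda)$ by $\psi_0=\psi_1=1$ and $T^2\psi=\lambda\psi$. Explicitly,
\begin{equation}
\begin{gathered}
\psi_2=\frac{\lambda-2c}{c(d-2)},\qquad\psi_3=\frac{\lambda-2c-d+2}{(c-1)(d-2)},\qquad
K\psi_4=(\lambda-c-d+3)\psi_2-2,\\
K\psi_{k+2}=(\lambda-c-d+2)\psi_k-\psi_{k-2}\qquad(k\ge3).
\end{gathered}
\label{eq:psi}
\end{equation}

\begin{definition}
For an integer $s\ge2$, let $E_s=\{k:0\le k<s,\ k\equiv s \pmod 2\}$. We call $s$ \emph{admissible} for $\lambda$ if $\psi_s<0$ and $\psi_k\ge\psi_s$ for all $k\in E_s$. In that case we put
\[
B_s(\lambda)=\frac{\chi_s\,|\psi_s|}{\sum_{k\in E_s}n_k(\psi_k-\psi_s)}>0,
\]
where $\chi_s=1$ for even $s$ and $\chi_s=c/d$ for odd $s$.
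\end{definition}

\begin{lemma}\label{lem:adm}
For every $\lambda<\lambda^*$ there is an admissible $s$.
\end{lemma}

\begin{proof}
Put $o_\ell=\psi_{2\ell+1}$. It suffices to find a negative $o_\ell$, since the first one gives an admissible $s$. If $\lambda<2c+d-2$, then $o_1<0$. Assume therefore that $\lambda\ge2c+d-2$. The sequence $(o_\ell)$ satisfies a linear recurrence with characteristic polynomial $K\zeta^2-(\lambda-c-d+2)\zeta+1$. If $\lambda<\rho^2$, the roots are not real, and so the sequence takes negative values.

Otherwise $c>d$, and the roots satisfy $0<\zeta_-\le K^{-1/2}\le\zeta_+$. At the point $1/(c-1)<K^{-1/2}$ the polynomial has the value $(\lambda^*-\lambda)/(c-1)>0$. Together with~(\ref{eq:psi}), this gives $o_1<1/(c-1)<\zeta_-$. Since $o_{\ell+1}-\zeta_-o_\ell=\zeta_+^\ell(o_1-\zeta_-)$, the ratio $o_\ell/\zeta_-^\ell$ decreases by at least $1-o_1/\zeta_->0$ at every step. So it eventually becomes negative.
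\end{proof}

We can now state the second main result.

\begin{theorem}\label{thm:B}
Let $\cH$ be as in Theorem~\ref{thm:A}. Let $\lambda_2\le\lambda<\lambda^*$, and let $s$ be admissible for $\lambda$. Then $w_2(x)\ge nB_s(\lambda)$ for every nonzero $x\in\cK$. Consequently,
\[
\dmin\ge4\sin^4(\pi/q)\,nB_s(\lambda).
\]
If all entries of $\cH$ are $0$ or $\pm1$, and in particular if $q\in\{2,3,4,6\}$, then
\begin{equation}
\dmin\ge4\sin^2(\pi/q)\,nB_s(\lambda).
\label{eq:B}
\end{equation}
\end{theorem}

\begin{proof}
Put $g_k=\psi_k-\psi_s\ge0$ for $k\in E_s$, and $g_k=0$ otherwise. The formula $g_k=\psi_k-\psi_s$ also holds at $k=s$. Hence
\[
\bigl((T^2-\lambda I)g\bigr)_k=(cd-\lambda)|\psi_s|\qquad(k\in E_s).
\]
For $k\notin E_s$ the left-hand side is nonnegative, because $g\ge0$ and $g_k=0$.

Let $F=\sum_kg_k\xi_k$ and $G=\sum_kg_kn_k>0$. By~(\ref{eq:xi}), $A^2F=\sum_k(T^2g)_k\xi_k$. All $\xi_k$ are nonnegative, so entrywise
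\[
F\ge0,\qquad(A^2-\lambda I)F\ge(cd-\lambda)|\psi_s|\sum_{k\in E_s}\xi_k .
\]
Lemma~\ref{lem:xi} now gives
\[
\ip F{(A^2-\lambda I)F}\ge(cd-\lambda)|\psi_s|\sum_{k\in E_s}g_k\ip{\xi_k}{\xi_k+\xi_{k-2}}
\ge(cd-\lambda)|\psi_s|\,G\,\|x\|_2^2 .
\]
On the other hand, $F$ is supported on a side with $\chi_sn$ vertices, and $\|F\|_1=G\|x\|_1$. Comparing with~(\ref{eq:spec}) gives $w_2(x)\ge\chi_sn|\psi_s|/G=nB_s(\lambda)$. The bounds on $\dmin$ follow from Lemma~\ref{lem:single}.
\end{proof}

\begin{example}
The first two members of the sequence are
\[
B_2(\lambda)=\frac{2c-\lambda}{cd-\lambda},\qquad B_3(\lambda)=\frac2d\cdot\frac{2c+d-2-\lambda}{cd-\lambda}.
\]
Thus $s=2$ gives the bounds of~\cite{VK,SF}, and $s=3$ gives Tanner's parity-oriented expression as a bound on the pseudoweight.
\end{example}

\begin{example}
Let $(c,d)=(6,3)$. The bounds $B_2$ and $B_3$ require $\lambda<12$ and $\lambda<13$, whereas $\lambda^*=14$. At $\lambda=\rho^2=7+2\sqrt{10}\approx13.32$ we find $\psi_3\approx0.06491$, $\psi_5\approx-0.05895$ and $B_5\approx0.0234$. So all the $(6,3)$-regular matrices with $\lambda_2\le\rho^2$ supplied by Lemma~\ref{lem:HPS} satisfy $w_2\ge n/43$ on $\cK\setminus\{0\}$.
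\end{example}

\section{Tightness of the Bounds}\label{sec:tight}

As in~\cite{SF}, parity-check matrices may have redundant rows. We make no claim about the rates of the codes constructed in this section.

Let $\Delta_q(d,\theta)$ be the infimum of $\dmin/n$ over all matrices as in Theorem~\ref{thm:A} that have row weight $d$, any column weight $c$, and $\lambda_2\le\theta c$.

\begin{theorem}\label{thm:Asharp}
Fix $d\ge3$ and $1<\theta<2$, and let $r(\theta)$ be given by~(\ref{eq:rtheta}). Then, as $q\to\infty$,
\[
\Delta_q(d,\theta)=q^{-\gamma+o(1)},\qquad\text{where}\quad\gamma=\frac{2r(\theta)}{r(\theta)-1}.
\]
\end{theorem}

\begin{proof}
For $r_d\le r<r(\theta)$, Theorem~\ref{thm:A} gives $\Delta_q\ge4\eps^{2r/(r-1)}(\phi(r)-\theta)/d$. Since $r$ can be arbitrarily close to $r(\theta)$, this proves the lower bound.

For the upper bound, fix $r>r(\theta)$ such that $g=D^{r-1}$ is rational. Such $r$ also come arbitrarily close to $r(\theta)$. It therefore suffices to construct, for every $q$, a matrix with $\lambda_2\le c\phi(r)$ and $\dmin=O(q^{-2r/(r-1)}n)$. The implied constants below do not depend on $q$.

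\emph{The graph.} Write $g=c_+/c_-$ with integers $c_+,c_-$ and $c_-\ge9$, and put $c=c_++c_-$. Note that $c_+>Dc_-$. Let $L$ be the least integer with $g^L\ge q^2$. Start with a set $U_0$ of variables whose size is a multiple of $d\,c_-^L$. For $\ell=0,\dots,L-1$, attach $c_+$ new checks to each variable of $U_\ell$, or $c$ new checks if $\ell=0$. Split these checks into groups of size $c_-$, and join each group completely to $D$ new variables. The new variables form $U_{\ell+1}$. Thus
\[
|U_\ell|=\frac c{c_+}(gD)^\ell|U_0|\qquad(1\le\ell\le L),
\]
and $d\,c_-^{L-\ell}$ divides $|U_\ell|$. Finally, use Lemma~\ref{lem:HPS} to place on $U_L$ a $(c_+,d)$-regular system of checks with second eigenvalue at most $(\sqrt{c_+-1}+\sqrt D)^2$. The resulting graph is $(c,d)$-regular.

\emph{Its spectrum.} Put $\alpha=\sqrt{c_+}$ and $\beta=\sqrt{Dc_-}$, so that $(\alpha+\beta)^2=c\phi(r)$. Let $v$ be a vector on the variables with zero sum on $U_L$, and let $v_\ell$ be its restriction to $U_\ell$. For $1\le\ell<L$, the checks between $U_\ell$ and $U_{\ell+1}$ contribute to $\|\cH_sv\|_2^2$ at most
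\[
\bigl(\alpha\|v_\ell\|_2+\beta\|v_{\ell+1}\|_2\bigr)^2\le(\alpha+\beta)\bigl(\alpha\|v_\ell\|_2^2+\beta\|v_{\ell+1}\|_2^2\bigr).
\]
For $\ell=0$ the same argument gives the bound on the right with $\alpha\|v_0\|_2^2$ replaced by $(c/\alpha)\|v_0\|_2^2$. Here $c/\alpha\le\alpha+\beta$, because $c_-\le\alpha\beta$. The checks within $U_L$ contribute at most
\[
\bigl(c_++3\sqrt{c_+D}\bigr)\|v_L\|_2^2\le(\alpha+\beta)\,\alpha\|v_L\|_2^2 .
\]
Adding up, $\|\cH_sv\|_2^2\le(\alpha+\beta)^2\|v\|_2^2$ on a subspace of codimension one. Hence $\lambda_2\le c\phi(r)<\theta c$. In particular, the graph is connected.

\emph{The pseudocodeword.} Choose a unit $k$ with $\cos(2\pi k/q)\le1/2$. One may take $k=1$ for $q=2$, $k=(q-1)/2$ for odd $q$, $k=q/2-1$ if $4\mid q$, and $k=q/2-2$ otherwise. The vector $x$ equal to $D^{-\ell}$ on $U_\ell$ lies in $\cK$, and $\|x\|_1=O(g^L|U_0|)=O(q^2|U_0|)$. Label the graph as in Lemma~\ref{lem:realize}, with $k_i=k$ on $U_0$ and $k_i=1$ elsewhere. That lemma gives a pseudocodeword with
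\[
S\le h\bigl(4|U_0|+4\eps^2\|x\|_1\bigr)=O(h|U_0|),\qquad V\ge h^2|U_0|/4 .
\]
So $\dmin=O(|U_0|)$, while $n\ge(gD)^L|U_0|\ge q^{2r/(r-1)}|U_0|$.
\end{proof}

Since $\gamma>2$, the factor $\sin^4(\pi/q)$ in~(\ref{eq:SF}) cannot be replaced by any positive constant times $\sin^2(\pi/q)$ for general unit entries. We do not determine the best exponent for general unit entries in the range $2c\le\lambda_2<\lambda^*$.

The extremal matrices for Theorem~\ref{thm:B} come from the following consequence of the work of Marcus, Spielman and Srivastava.

\begin{lemma}[\cite{MSS}]\label{lem:MSS}
Let $M_0,\dots,M_D$ be symmetric $N\times N$ matrices, $N\ge2$, each with nonnegative entries and constant row sums. Suppose that $\alpha$ exceeds all their eigenvalues, that $\eta>0$, and that $\frac1N\operatorname{tr}(\alpha I-M_i)^{-1}\le1/\eta$ for all $i$. Then there are permutation matrices $\Pi_i$ such that all eigenvalues of $M_0+\sum_{i=1}^D\Pi_iM_i\Pi_i^T$ on $\mathbf 1^\perp$ are at most $(D+1)\alpha-D\eta$.
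\end{lemma}

\begin{proof}
Let $p_i$ be the characteristic polynomial of $M_i$ on $\mathbf1^\perp$. The omitted eigenvalue is the largest one, so the mean of $1/(\alpha-t)$ over the roots $t$ of $p_i$ is still at most $1/\eta$. For independent uniform $\Pi_i$, the expected characteristic polynomial of the sum on $\mathbf1^\perp$ is the finite free convolution of $p_0,\dots,p_D$~\cite[Theorem~4.1]{MSS}. Its roots are real and at most $(D+1)\alpha-D\eta$~\cite[Lemma~2.5 and Theorem~2.7]{MSS}. By~\cite[Theorem~3.4 and Lemma~3.5]{MSS}, the second largest eigenvalue of the sum obeys the same bound for some choice of the $\Pi_i$. The largest eigenvalue belongs to $\mathbf1$.
\end{proof}

\begin{theorem}\label{thm:Bsharp}
Fix $q\ge2$, $c\ge2$ and $d\ge3$.
\begin{enumerate}
\item[(a)] Let $c>d$. For every sufficiently large even $s$ there are a number $\lambda^{(s)}<\lambda^*$, for which $s$ is admissible, and connected $(c,d)$-regular matrices with entries $0,\pm1$ and arbitrarily large $n$, such that
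\[
\lambda_2=\lambda^{(s)}\qquad\text{and}\qquad\dmin=4\sin^2(\pi/q)\,nB_s(\lambda_2).
\]
Moreover $\lambda^{(s)}\to\lambda^*$ and $B_s(\lambda^{(s)})\to0$ as $s\to\infty$.
\item[(b)] Let $c\le d$. There are connected $(c,d)$-regular $0/1$ matrices with arbitrarily large $n$ such that $\lambda_2\le\lambda^*$ and $\dmin=O(n/\sqrt{\log n})$.
\end{enumerate}
Hence the condition $\lambda_2\le\lambda$ keeps $\dmin/n$ bounded away from zero if and only if $\lambda<\lambda^*$.
\end{theorem}

\begin{proof}
(a) \emph{The graph.} Let $s\ge4$ be even. We build levels $W_0,\dots,W_s$, with variables on the even levels and checks on the odd levels. The level $W_0$ consists of two variables, and $W_1$ consists of $c$ checks adjacent to both. For $1\le k\le s-2$, each vertex of $W_k$ has $b_k$ children of its own, and these form $W_{k+1}$. Thus $|W_k|=2n_k$ for $k<s$, and $N=|W_{s-1}|$ is divisible by $c$. Take $D$ partitions of $W_{s-1}$ into blocks of size $c$, to be chosen below. For each block, $W_s$ contains one variable adjacent to the checks of that block. The graph is connected and $(c,d)$-regular.

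The space of vectors that are constant on each level is invariant under $A$. So is its orthogonal complement $Z$, the space of vectors with zero sum on each level.

\emph{The spectrum on $Z$.} Put $\alpha=\sqrt{c-1}$ and $\eta=\alpha-1/\sqrt D>0$. Consider the forest induced on $W_1\cup\dots\cup W_{s-1}$. Call $W_{s-1}$ its boundary and the rest its interior. Let $A_0$ be the adjacency matrix of the interior, and let $C$ be the adjacency matrix between interior and boundary. The interior is a finite subgraph of the $(c,d)$-regular tree, so $A_0$ has spectral radius less than $\rho$. The matrix
\[
M_0=C^T(\rho I-A_0)^{-1}C
\]
therefore has nonnegative entries, and it has constant row sums by the symmetry of the forest. For a vector $v$ on the forest, write $v'$ for its interior part and $g$ for its boundary part. Then
\begin{equation}
\max_{v'}\;\Bigl(\,\sum_{\text{edges }uu'}2v_uv_{u'}-\rho\|v'\|_2^2\Bigr)=g^TM_0\,g .
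\label{eq:schur}
\end{equation}

Fix a boundary vertex $j$. Root every component of the forest at a boundary vertex, with $j$ among the roots. For a child $u$ with parent $u'$, use
\[
2v_uv_{u'}\le\beta_uv_u^2+v_{u'}^2/\beta_u,
\]
where $\beta_u=\sqrt D$ if $u$ is a variable and $\beta_u=\alpha$ if $u$ is a check. After summing over the edges, the coefficient of $v_u^2$ is at most $\sqrt D+(c-1)/\alpha=\rho$ at a variable, and at most $\alpha+D/\sqrt D=\rho$ at an interior check. It equals $1/\sqrt D=\alpha-\eta$ at a root, and $\alpha$ at any other boundary vertex. By~(\ref{eq:schur}),
\[
g^T(\alpha I-M_0)g\ge\eta\,g_j^2 .
\]
As $j$ is arbitrary, $\alpha I-M_0$ is positive definite. Taking for $g$ the $j$th column of its inverse gives $g_j\ge\eta g_j^2$. So every diagonal entry of the inverse is at most $1/\eta$.

Let $M_1=\dots=M_D$ be block diagonal, with $c\times c$ blocks whose entries all equal $1/\rho$. Their eigenvalues are $0$ and $c/\rho<\alpha$, and
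\[
\frac1N\operatorname{tr}(\alpha I-M_1)^{-1}=\frac1{c\,(\alpha-c/\rho)}+\frac{c-1}{c\,\alpha}=\frac1\eta .
\]
Lemma~\ref{lem:MSS} applies, and its bound is $(D+1)\alpha-D\eta=\rho$. Choose the $i$th partition to consist of the blocks of $\Pi_iM_i\Pi_i^T$.

Now let $v\in Z$, with restriction $g$ to $W_{s-1}$. The edges at $W_0$ contribute zero to $v^TAv$. For $u\in W_s$ we have $2v_u\sum_{j\sim u}g_j-\rho v_u^2\le(\sum_{j\sim u}g_j)^2/\rho$. Using also~(\ref{eq:schur}) and $g\perp\mathbf1$, we obtain
\[
v^TAv-\rho\|v\|_2^2\le g^T\Bigl(M_0+\sum_{i=1}^D\Pi_iM_i\Pi_i^T-\rho I\Bigr)g\le0 .
\]
Changing the signs on the odd levels preserves $Z$ and negates $v^TAv$. So the spectrum of $A$ on $Z$ lies in $[-\rho,\rho]$.

\emph{The remaining spectrum.} On vectors that are constant on each level, $\cH_s^T\cH_s$ acts as a tridiagonal matrix $J$ indexed by $0,2,\dots,s$. It has positive off-diagonal entries and row sums $cd$, and all its rows but the last agree with those of $T^2$. Let $\lambda^{(s)}$ be its second largest eigenvalue. The corresponding eigenvector is then $(\psi_0,\psi_2,\dots,\psi_s)$, evaluated at $\lambda^{(s)}$.

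This eigenvector is strictly monotone. Indeed, $J$ induces a map on the differences of consecutive coordinates. That map is again tridiagonal with positive off-diagonal entries, and its largest eigenvalue is $\lambda^{(s)}$, so the Perron--Frobenius theorem applies. The eigenvector is also orthogonal to the constants:
\[
\sum_{k\in E_s}2n_k\psi_k+|W_s|\,\psi_s=0 .
\]
Since $\psi_0=1$, it follows that the eigenvector is decreasing and $\psi_s<0$. So $s$ is admissible. The same identity gives $\sum_{k\in E_s}2n_k(\psi_k-\psi_s)=n|\psi_s|$, that is,
\begin{equation}
nB_s(\lambda^{(s)})=2 .
\label{eq:two}
\end{equation}

If $\lambda\ge\lambda^*$, then~(\ref{eq:psi}) gives $\psi_2\ge2/c$ and, by induction, $\psi_{k+2}\ge\psi_k/(c-1)>0$ for all even $k\ge2$. Therefore $\lambda^{(s)}<\lambda^*$. We have also shown that $\lambda^{(s)}\le\lambda_2\le\max\{\lambda^{(s)},\rho^2\}$. The indicator vector of $W_0$ lies in $\cK$ and has $w_2=2$, while $n\to\infty$ as $s\to\infty$. By Lemma~\ref{lem:adm} and Theorem~\ref{thm:B}, this forces $\liminf\lambda_2\ge\lambda^*>\rho^2$. Hence $\lambda_2=\lambda^{(s)}>\rho^2$ for large $s$, and $\lambda^{(s)}\to\lambda^*$. By~(\ref{eq:two}), $B_s(\lambda^{(s)})\to0$.

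\emph{Equality.} Label the edges at one vertex of $W_0$ by $-1$, and all other edges by $1$. The indicator vector of $W_0$ is then a codeword with $d_q^2=8\eps^2$. By~(\ref{eq:two}), it attains~(\ref{eq:B}). Passing to an $M$-fold cover from Lemma~\ref{lem:HPS} leaves $\lambda_2$ unchanged. It multiplies both $n$ and the squared pseudodistance of the lifted codeword by $M$, so equality persists.

(b) Take the $0/1$ matrices with $\lambda_2\le\rho^2=\lambda^*$ given by Lemma~\ref{lem:HPS}. We use the canonical completion of Koetter and Vontobel~\cite{KV}. Fix a variable, let $N_\ell$ be the number of variables at distance $2\ell$ from it, and put $x_i=D^{-\ell}$ on those variables. The entries at any check differ by a factor of at most $D$, so $x\in\cK$.

Since $c\le d$, the numbers $N_\ell D^{-2\ell}$, $\ell\ge1$, are nonincreasing and at most $2$. Hence $\|x\|_2^2\ge1+\ell N_\ell D^{-2\ell}$ for every $\ell$. For every integer $L\ge1$ it follows that
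\[
\frac{\|x\|_1}{\|x\|_2}\le1+\sum_{\ell=1}^LD^\ell\sqrt{2/\ell}+nD^{-L}=O\bigl(D^L/\sqrt L+nD^{-L}\bigr).
\]
Choosing $D^{2L}$ of order $n\sqrt{\log n}$ gives $w_2(x)=O(n/\sqrt{\log n})$. Lemma~\ref{lem:realize}, with all $k_i=1$, provides a pseudocodeword with $d_q^2=4w_2(x)$.

The final assertion follows from (a), (b), Lemma~\ref{lem:adm} and Theorem~\ref{thm:B}.
\end{proof}

\end{document}
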